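# Asynchronous Dual Supergradient Methods: A Short Convergence Proof and a Counterexample

Claude

*Autonomous unpublished manuscript*

**Abstract.** We revisit the theorem of Lin, Shames and Nešić on almost sure convergence of an asynchronous block supergradient algorithm with local stepsizes. The theorem is false as stated: a noiseless three-agent problem with round robin updates satisfies all its assumptions, and the iterates converge to a non-optimal point. We give a short proof of a corrected theorem, using a single affine Lyapunov function and no continuous-time limit. For differentiable dual functions, the corrected theorem allows any schedule that updates each block infinitely often. For non-differentiable ones, it asks that the blocks coupled by the non-smoothness have asymptotically proportional expected stepsizes. A second theorem covers every dual function and all non-increasing stepsizes admitted by the original statement, when the update probabilities are constant.

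## I. INTRODUCTION

Dual decomposition assigns a multiplier to each edge of a network. If the edges update at different times, each with its own stepsizes, the result is a block coordinate supergradient method for a concave dual function $Q$. The main theorem of Lin, Shames and Nešić [1, Theorem 1] asserts that bounded iterates of this method approach the dual solution set almost surely. It assumes no differentiability of $Q$, and it asks of the schedule only that every edge be updated with positive frequency.

**The Main Contributions.** First, we show that this theorem cannot be proved at its stated strength, because it is false (Section VI). The counterexample uses round robin updates, stepsizes $1/(n+1)$, a compact primal set and no noise. Every local problem solved along the way has a unique solution.

Second, we give a short proof of a corrected statement (Theorem 1). It has two additional assumptions, and neither can be deleted. One prevents the schedule from anticipating the noise. The other restricts the schedule only within groups of edges coupled by non-smoothness. In return, the conditions of [1] on update frequencies and stepsize ratios are not otherwise needed. The proof takes the shortest supergradient at the worst cluster points of the iterates and shows that it vanishes. Besides elementary convex analysis, it uses only the convergence of $L^2$-bounded martingales.

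Lastly, for constant update probabilities and non-increasing stepsizes, we obtain the conclusion of [1] without the assumption on groups (Theorem 2).

**Comparison to the Literature.** The argument in [1] follows Borkar [2], [3]. It interpolates the iterates, extracts limits by the Arzelà–Ascoli and Banach–Alaoglu theorems, identifies a non-autonomous differential inclusion, proves its stability, and transfers the result back to discrete time. None of these steps is needed here. Perkins and Leslie [4] develop a related approach for Markovian schedules. We know of no earlier correction or alternative proof of the theorem in [1].

For random blocks with one global stepsize, there is a short supermartingale argument based on the squared distance to a solution; see [1, Proposition 5] and [5]. It needs the expected step to be a supergradient step in a fixed metric, which generally fails for local clocks or deterministic schedules. The closest predecessor of our differentiable case is Kiwiel's analysis [6] of deterministic dual coordinate ascent with a free order of relaxation. It is classical that coordinate minimization can stall on non-smooth functions and that separable non-smoothness is harmless [7], [8]. The underlying obstruction, that blocks of different subgradients need not form a subgradient, is emphasized in [5].

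Several devices below are borrowed. The shortest supergradient is the classical steepest ascent direction (see, e.g., [9]). Lemma 2 is a standard kind of level-crossing argument (cf. [10]). Theorem 2 uses a Moreau envelope as a Lyapunov function, following Davis and Drusvyatskiy [11]. The step we have not seen elsewhere is to minimize over all worst cluster points, so that one affine function controls the whole trajectory.

## II. NOTATION AND BASIC DEFINITIONS

Superscripts index blocks and the subscript $k$ indexes time. The Euclidean norm is $|\cdot|$, and $|x|_S$ is the distance from $x$ to a set $S$. For concave $Q:\mathbb R^d\to\mathbb R$, the superdifferential is
$$\partial^+Q(z)=\{p:\ Q(\lambda)\le Q(z)+\langle p,\lambda-z\rangle\text{ for all }\lambda\}.$$
Given a filtration $(\mathcal F_k)$, we write $\mathbb E_k=\mathbb E[\,\cdot\mid\mathcal F_k]$. Two textbook facts, (F1) on superdifferentials and (F2) on martingales, are stated in Appendix A.

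## III. PROBLEM FORMULATION

The agents of a graph with $m$ edges solve
$$\min_{x\in\mathcal X_1\times\dots\times\mathcal X_N}\ \sum_{j=1}^N F_j(x^j)\quad\text{subject to}\quad \mathbf E(x)=0. \tag{1}$$
The set $\mathcal X=\prod_j\mathcal X_j$ is convex. The linear map $\mathbf E$ has one block per edge, equal to the difference between the two agents' copies of their shared variables. For $\lambda=(\lambda^1,\dots,\lambda^m)\in\mathbb R^d$, let
$$Q(\lambda)=\inf_{x\in\mathcal X}\Big\{\sum_j F_j(x^j)+\langle\lambda,\mathbf E(x)\rangle\Big\}. \tag{2}$$
Write $Q^*=\sup Q$, and let $\Lambda_{\rm opt}$ be the set of maximizers. Assumptions 1–5 below restate those of [1], with the same numbers, for centered noise.

**Assumption 1.** (i) The $F_j$ are convex. (ii) Problem (1) is strictly feasible. (iii) The infimum in (2) is attained for every $\lambda$. (iv) $Q(\lambda)\to-\infty$ as $|\lambda|\to\infty$.

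Thus $Q$ is finite and concave. It is immediate from (2) that $\mathbf E(x)\in\partial^+Q(\lambda)$ whenever $x$ attains the infimum.

## IV. THE ASYNCHRONOUS BLOCK COORDINATE SUPERGRADIENT ALGORITHM

At time $k$ the agents find a minimizer $x_k$ in (2) for $\lambda=\lambda_k$, which gives $g_k=\mathbf E(x_k)\in\partial^+Q(\lambda_k)$. Let $v^i_{k+1}\in\{0,1\}$ indicate whether edge $i$ updates, and let $\gamma^i_k=\sum_{l=1}^k v^i_l$ be its local clock. Each edge has a deterministic sequence of positive stepsizes $\alpha_i(0),\alpha_i(1),\dots$. With errors $e_{k+1}$, the algorithm is
$$\lambda^i_{k+1}=\lambda^i_k+a^i_k\,(g^i_k+e^i_{k+1}),\qquad a^i_k=\alpha_i(\gamma^i_k)\,v^i_{k+1}. \tag{3}$$
The history $\mathcal F_k$ contains $\lambda_l,g_l,v_l,e_l$ for $l\le k$. The *expected stepsize* of edge $i$ is
$$\bar a^i_k=\mathbb E_k\,a^i_k=\alpha_i(\gamma^i_k)\,\mathbb P(v^i_{k+1}=1\mid\mathcal F_k).$$

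**Assumption 2.** For some $\Delta>0$, almost surely $\liminf_k\gamma^i_k/k\ge\Delta$ for all $i$.

**Assumption 3.** (i) $\sum_n\alpha_i(n)=\infty$ and $\sum_n\alpha_i(n)^2<\infty$ for all $i$. (ii) For some $C_0$, we have $C_0^{-1}\le\alpha_i(\lfloor tk\rfloor)/\alpha_j(k)\le C_0$ for all large $k$, all $i,j$ and all $t\in[\Delta,1]$.

**Assumption 4.** $\mathbb E_k\,e_{k+1}=0$ and $\mathbb E_k|e_{k+1}|^2\le K$ for a constant $K$.

**Assumption 5.** Almost surely $\sup_k|\lambda_k|<\infty$.

Theorem 1 of [1] claims that Assumptions 1–5 imply $|\lambda_k|_{\Lambda_{\rm opt}}\to0$ almost surely. We add the following two assumptions.

**Assumption 6.** Both relations in Assumption 4 remain valid when one also conditions on $v_{k+1}$.

**Remark 1.** This is a usual convention in asynchronous stochastic approximation [12]. It follows from Assumption 4 if $v_{k+1}$ and $e_{k+1}$ are conditionally independent given $\mathcal F_k$. Some such condition is implicit in [1], where the accumulated noise is treated as a martingale.

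To see that one is needed, take a single edge and $F_1(x)=F_2(x)=x^2$ on $\mathbb R$, so that $Q(\lambda)=-\lambda^2/2$. Let the errors be independent random signs, and update exactly when the error is $+1$. With $\alpha_1(n)=1/(n+1)$, the iterate equals $1$ from the first update on.

**Assumption 7.** The edges can be partitioned into groups $J$ such that:

(i) for every $\lambda$, the set $\partial^+Q(\lambda)$ is the Cartesian product of its projections onto the groups;

(ii) almost surely there are numbers $w_i>0$ and $b^J_k\ge0$, which may depend on the sample path, such that $\bar a^i_k=(w_i+o(1))\,b^J_k$ for every $J$ and every $i\in J$.

**Remark 2.** For singleton groups, (ii) holds automatically. For a single group, (i) holds automatically. The example of Section VI therefore shows that neither item can be deleted.

Our main result is the following.

**Theorem 1.** *Under Assumptions 1–7, $|\lambda_k|_{\Lambda_{\rm opt}}\to0$ almost surely, for every initial point. This remains true if Assumptions 1(ii), 1(iv) and 3(ii) are dropped, and Assumption 2 is weakened to the requirement that almost surely every edge is updated infinitely often.*

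We first remove the randomness (Lemma 1). We then construct an affine majorant of $Q$ which, unless it is constant, has positive drift whenever it is near its lower limit along the iterates. Lemma 2 shows that this is impossible. Both lemmas are proved in the Appendix.

**Lemma 1.** *Under the weakened hypotheses of Theorem 1, and without Assumption 7, almost surely*
$$\lambda^i_{k+1}-\lambda^i_k=\bar a^i_k\,g^i_k+\xi^i_k, \tag{4}$$
*where $(g_k)$ is bounded, $\sum_k\xi_k$ converges, $\bar a^i_k\to0$ and $\sum_k\bar a^i_k=\infty$. In particular, $\lambda_{k+1}-\lambda_k\to0$.*

**Lemma 2.** *Let $u_k,\eta_k,d_k$ be real sequences such that $u_{k+1}-u_k\to0$, $\sum_k\eta_k$ converges, $d_k\ge0$ and $\sum_kd_k=\infty$. Let $\theta\in\mathbb R$. If $u_{k+1}-u_k\ge d_k+\eta_k$ for all large $k$ with $u_k<\theta$, then $\liminf_k u_k\ge\theta$.*

*Proof of Theorem 1.* Fix a sample path on which Assumptions 5 and 7(ii) and the conclusions of Lemma 1 hold. Let $c=\liminf_kQ(\lambda_k)$, and let $S$ be the set of cluster points of $(\lambda_k)$ at which $Q=c$. The set $S$ is non-empty and compact. By (F1), so is
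$$P=\bigcup_{z\in S}\partial^+Q(z).$$
Choose $p\in P$ minimizing $\sum_iw_i|p^i|^2$, and choose $z\in S$ with $p\in\partial^+Q(z)$. Then
$$\ell(\lambda):=c+\langle p,\lambda-z\rangle\ge Q(\lambda)\quad\text{for all }\lambda.$$
If $p=0$, then $c=Q^*$. Every cluster point of the bounded sequence $(\lambda_k)$ is then optimal, and we are done. So suppose that $p\ne0$. For a group $J$, write $\langle p,q\rangle_J=\sum_{i\in J}w_i\langle p^i,q^i\rangle$.

We claim that every cluster point $(y,g)$ of $(\lambda_k,g_k)$ with $\ell(y)\le c$ satisfies
$$\langle p,g\rangle_J\ge\langle p,p\rangle_J\quad\text{for every }J. \tag{5}$$
Indeed, $c\le Q(y)\le\ell(y)\le c$. Hence $y\in S$, and $\ell$ touches $Q$ at $y$, so that $p\in\partial^+Q(y)$. Also $g\in\partial^+Q(y)$ by (F1). Let $q$ agree with $g$ on $J$ and with $p$ elsewhere. By Assumption 7(i) and convexity, the segment from $p$ to $q$ lies in $\partial^+Q(y)\subseteq P$. Minimality of $p$ along this segment gives $\langle p,g-p\rangle_J\ge0$, which is (5).

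It follows that there is $\delta>0$ such that, for all large $k$ with $\ell(\lambda_k)<c+\delta$,
$$\langle p,g_k\rangle_J\ge\tfrac23\langle p,p\rangle_J\quad\text{for every }J. \tag{6}$$
For groups on which $p$ vanishes, (6) is trivial. For any other group, violations at times $k_n\to\infty$ with $\ell(\lambda_{k_n})<c+1/n$ would produce a cluster point contradicting (5).

By Assumption 7(ii) and the boundedness of $(g_k)$,
$$\sum_{i\in J}\bar a^i_k\langle p^i,g^i_k\rangle=b^J_k\big(\langle p,g_k\rangle_J+o(1)\big),$$
and the left side is zero if $p$ vanishes on $J$. Hence (4) and (6) give, for all large $k$ with $\ell(\lambda_k)<c+\delta$,
$$\ell(\lambda_{k+1})-\ell(\lambda_k)\ge d_k+\langle p,\xi_k\rangle,\qquad d_k:=\tfrac12\sum_Jb^J_k\langle p,p\rangle_J.$$
Since $\sum_k\bar a^i_k=\infty$ for each $i$, we have $\sum_kb^J_k=\infty$ for each $J$. As $p\neq0$, this gives $\sum_kd_k=\infty$. Lemma 2 now yields $\liminf_k\ell(\lambda_k)\ge c+\delta$. But $z$ is a cluster point with $\ell(z)=c$, a contradiction. ∎

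## V. ADDITIONAL RESULTS

### A. Two Cases of Assumption 7

**Corollary 1.** *Assumption 7 holds, so that Theorem 1 applies under its other hypotheses, in each of the following cases.*

*(a) The schedule is arbitrary and $Q(\lambda)=Q_0(\lambda)+\sum_{i=1}^mQ_i(\lambda^i)$, where all terms are finite and concave and $Q_0$ is differentiable.*

*(b) The function $Q$ is arbitrary, $\mathbb P(v^i_{k+1}=1\mid\mathcal F_k)\to\pi_i>0$ almost surely, and $\alpha_i(n)\sim c_i\,n^{-s}(\log n)^{-t}$ with $c_i>0$ and common exponents $s,t$.*

*Proof.* In case (a), $\partial^+Q(\lambda)=\nabla Q_0(\lambda)+\prod_i\partial^+Q_i(\lambda^i)$, so singleton groups work. In case (b), the strong law for bounded martingale differences gives $\gamma^i_k/k\to\pi_i$. Hence $\bar a^i_k\sim c_i\pi_i^{1-s}k^{-s}(\log k)^{-t}$, and a single group works. ∎

Case (a) includes strictly convex costs on a compact set $\mathcal X$, and it needs no Lipschitz condition on $\nabla Q_0$. Case (b) includes the stepsizes $c_i/n$ and $c_i/(n\log n)$ suggested in [1].

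### B. Convergence Under Constant Update Probabilities

Assumption 3(ii) allows the ratios of the stepsizes to oscillate, in which case Assumption 7(ii) can fail. The next result handles this by letting the affine majorant vary with time. Monotone stepsizes are also assumed in the proof of [1, Proposition 3].

**Theorem 2.** *Let Assumptions 1–6 hold. Suppose that $\mathbb P(v^i_{k+1}=1\mid\mathcal F_k)=\pi_i$ for constants $\pi_i>0$, and that each $\alpha_i$ is non-increasing. Then $|\lambda_k|_{\Lambda_{\rm opt}}\to0$ almost surely.*

*Proof.* Put $b_k=\max_i\bar a^i_k$ and $\|p\|_k^2=\sum_i\bar a^i_k|p^i|^2$. Almost surely, $\Delta^2k\le\gamma^i_k\le k$ for large $k$. (If $\Delta=1$, then $\pi_i=1$ and $\gamma^i_k=k$.) Monotonicity and two uses of Assumption 3(ii) give
$$\alpha_i(\gamma^i_k)\le\alpha_i(\lfloor\Delta\lfloor\Delta k\rfloor\rfloor)\le C_0^2\,\alpha_j(k)\le C_0^2\,\alpha_j(\gamma^j_k).$$
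Hence, with $\kappa=C_0^{-2}\min_i\pi_i$,
$$\|p\|_k^2\ge\kappa\, b_k|p|^2\quad\text{for all large }k\text{ and all }p. \tag{7}$$

Fix $\lambda^*\in\Lambda_{\rm opt}$, $R>|\lambda^*|$ and $\varepsilon>0$. Let $G$ bound the supergradients of $Q$ on the ball $|\lambda|\le R$. Define $h(p)=\sup_\lambda\{Q(\lambda)-\langle p,\lambda\rangle\}$. This function is convex and lower semicontinuous. It satisfies $h(p)+\langle p,\lambda\rangle\ge Q(\lambda)$, with equality if $p\in\partial^+Q(\lambda)$. For a constant $M>0$ chosen below, set
$$\Phi_k(\lambda)=\min_{|p|\le G}\Big\{h(p)+\langle p,\lambda\rangle+\tfrac M2\|p\|_k^2\Big\},\qquad u_k=\Phi_k(\lambda_k).$$
Let $p_k$ be the unique minimizer at $\lambda_k$. It is $\mathcal F_k$-measurable, and strong convexity gives
$$h(p)+\langle p,\lambda_k\rangle+\tfrac M2\|p\|_k^2\ge u_k+\tfrac M2\|p-p_k\|_k^2\qquad(|p|\le G). \tag{8}$$
Add $\langle p,\lambda_{k+1}-\lambda_k\rangle$ to both sides and minimize over $p$. This gives
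$$Z_k:=\Phi_k(\lambda_{k+1})-u_k\ge\langle p_k,\lambda_{k+1}-\lambda_k\rangle-\sum_i\frac{|\lambda^i_{k+1}-\lambda^i_k|^2}{2M\bar a^i_k}. \tag{9}$$

Suppose that $|\lambda_k|\le R$, and take $p=g_k$ in (8). Since
$$h(g_k)+\langle g_k,\lambda_k\rangle=Q(\lambda_k)\le h(p_k)+\langle p_k,\lambda_k\rangle,$$
we get $\|g_k\|_k^2\ge\|p_k\|_k^2+\|g_k-p_k\|_k^2$. Equivalently, $\sum_i\bar a^i_k\langle p^i_k,g^i_k\rangle\ge\|p_k\|_k^2$. Moreover, $\mathbb E_k(a^i_k)^2=(\bar a^i_k)^2/\pi_i$. So (9) and Assumption 6 give
$$\mathbb E_kZ_k\ge\|p_k\|_k^2-\frac{C_1b_k}{M},\qquad C_1=(G^2+K)\sum_i\frac1{2\pi_i}. \tag{10}$$

Now work on the event $\sup_k|\lambda_k|\le R$. There $0\le u_k-Q(\lambda_k)\le MG^2b_k/2\to0$, so $u_{k+1}-u_k\to0$ by Lemma 1. Write $u_{k+1}-u_k=\mathbb E_kZ_k+\eta_k$, where
$$\eta_k=(Z_k-\mathbb E_kZ_k)+(\Phi_{k+1}-\Phi_k)(\lambda_{k+1}).$$
Since $|Z_k|\le G|\lambda_{k+1}-\lambda_k|$, the first terms form an almost surely convergent series, by (F2) and estimate (12) of Appendix B. The second terms are bounded in absolute value by $\frac12MG^2\sum_i(\bar a^i_k-\bar a^i_{k+1})$, which telescopes. Thus $\sum_k\eta_k$ converges.

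Finally, $Q^*\le h(p_k)+\langle p_k,\lambda^*\rangle\le u_k+2R|p_k|$. Hence $u_k<Q^*-\varepsilon$ forces $|p_k|\ge\varepsilon/(2R)$. Choose $M=8R^2C_1/(\kappa\varepsilon^2)$. By (7) and (10), for all large $k$ with $u_k<Q^*-\varepsilon$,
$$\mathbb E_kZ_k\ge d_k:=\frac{\kappa\varepsilon^2b_k}{8R^2}.$$
Lemma 2 gives $\liminf_kQ(\lambda_k)\ge Q^*-\varepsilon$. Letting $\varepsilon\to0$ and $R\to\infty$ along sequences, we find that $Q(\lambda_k)\to Q^*$ almost surely. Assumption 5 completes the proof. ∎

## VI. A COUNTEREXAMPLE

**Proposition 1.** *There is a deterministic instance of (3), with compact $\mathcal X$, that satisfies Assumptions 1–6 and whose iterates converge to a point outside $\Lambda_{\rm opt}$. Hence Theorem 1 and Corollary 1 of [1] are false as stated.*

*Proof.* Let $T$ be the triangle with vertices
$$A=(-1,-1),\qquad B=(1,2),\qquad C=(-2,1).$$
Agent 1 holds $x\in[-3,3]^2$ and has cost $|x|_T$. Agents 2 and 3 hold $y^1,y^2\in[-3,3]$ and have costs $|y^1|$ and $|y^2|$. For $i=1,2$, edge $i$ equates $y^i$ with the $i$-th coordinate of $x$. Then
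$$Q(\lambda)=\min_{x,y}\big\{|x|_T+|y^1|+|y^2|+\langle\lambda,x-y\rangle\big\}.$$
The costs are convex, the minimum is attained, and $x=y=0$ is a feasible interior point. Taking $x=-\lambda/|\lambda|$ and $y=0$ gives $Q(\lambda)\le3-|\lambda|$. So Assumption 1 holds.

If $|\lambda|<1$, every minimizer has $y=0$ and $x\in T$. Otherwise, setting $y=0$ and projecting $x$ onto $T$ would lower the objective. Therefore
$$Q(\lambda)=\min\{\langle\lambda,A\rangle,\langle\lambda,B\rangle,\langle\lambda,C\rangle\}\qquad(|\lambda|<1). \tag{11}$$
When just one vertex attains this minimum, the primal minimizer is unique and that vertex is the supergradient used in (3). Since $Q(0)=0<\frac15=Q(-\frac35,\frac25)$, the origin is not optimal.

Take $e_k=0$ and $\alpha_1(n)=\alpha_2(n)=1/(n+1)$. These stepsizes are generated by the local rule $\alpha\mapsto\alpha/(1+\alpha)$. Update edge 1 at even times and edge 2 at odd times. Assumptions 2–4 and 6 hold, with $\Delta=1/2$.

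Let $r_n=\int_0^1t^n(1+t)^{-1}\,dt$. This sequence decreases strictly from $r_0=\ln2$ to $0$, and
$$r_n+r_{n+1}=\frac1{n+1}.$$
For $n\ge1$ it follows that $r_n<\frac1{2n}\le\frac3{2(n+2)}<3r_{n+1}$.

Start at $\lambda_0=(r_0,r_0)$. By induction on even $n$, the iterates are as follows.

| $k$ | $\lambda_k$ | $\langle\lambda_k,A\rangle$ | $\langle\lambda_k,B\rangle$ | $\langle\lambda_k,C\rangle$ | $g_k$ | $\lambda_{k+1}-\lambda_k$ |
|---|---|---|---|---|---|---|
| $2n$ | $(r_n,\ r_n)$ | $-2r_n$ | $>0$ | $-r_n$ | $A$ | $(-\frac1{n+1},0)$ |
| $2n+1$ | $(-r_{n+1},\ r_n)$ | $<0$ | $>0$ | $>0$ | $A$ | $(0,-\frac1{n+1})$ |
| $2n+2$ | $(-r_{n+1},\ -r_{n+1})$ | $>0$ | $<0$ | $>0$ | $B$ | $(\frac1{n+2},0)$ |
| $2n+3$ | $(r_{n+2},\ -r_{n+1})$ | $>0$ | $r_{n+2}-2r_{n+1}$ | $-2r_{n+2}-r_{n+1}$ | $C$ | $(0,\frac1{n+2})$ |

Formula (11) applies in every row, because $|\lambda_k|\le\sqrt2\ln2<1$. The last row uses $r_{n+1}<3r_{n+2}$, and it leads to $\lambda_{2n+4}=(r_{n+2},r_{n+2})$, which closes the induction. Thus Assumption 5 holds and $\lambda_k\to0\notin\Lambda_{\rm opt}$. ∎

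**Remark 3.** The example contradicts [1, Proposition 3]. That proposition says that limits of the interpolated iterates solve $\dot\lambda\in\Theta(t)\,\partial^+Q(\lambda)$ for a positive diagonal matrix $\Theta(t)$. Here the only limit is the constant $0$, which is not a solution because $0\notin\partial^+Q(0)$. The argument in [1] takes weak limits of the update weights and of the supergradients separately, and then multiplies them. This fails when the two oscillate together, as they do in the table.

## VII. CONCLUSION AND FUTURE WORK

Positive update frequencies do not guarantee convergence of the asynchronous supergradient algorithm to the solution set. Convergence does hold when the schedule does not anticipate the noise and the edges coupled by non-smoothness have asymptotically proportional expected stepsizes. One affine function suffices to prove it.

Our conditions are sufficient, and we do not claim that they are necessary. In particular, we have not determined which Markovian or adaptive schedules with non-convergent update probabilities work for every non-smooth dual function.

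## APPENDIX

### A. Background Facts

**(F1)** [13, Theorems 23.4, 24.4 and 24.7] A finite concave function $Q$ on $\mathbb R^d$ is continuous. The sets $\partial^+Q(z)$ are non-empty and convex, the graph of $\partial^+Q$ is closed, and $\bigcup_{z\in S}\partial^+Q(z)$ is compact whenever $S$ is compact.

**(F2)** If $Z_k$ is $\mathcal F_{k+1}$-measurable and $\sum_k\mathbb E_k|Z_k|^2<\infty$ almost surely, then $\sum_k(Z_k-\mathbb E_kZ_k)$ converges almost surely.

Fact (F2) is the localized form of the convergence theorem for $L^2$-bounded martingales: multiply $Z_k$ by the indicator of $\{\sum_{l\le k}\mathbb E_l|Z_l|^2\le n\}$ and let $n\to\infty$.

### B. Proof of Lemma 1

The sequence $(g_k)$ is almost surely bounded, by Assumption 5 and (F1). Each local stepsize is used exactly once, so
$$\sum_ka^i_k=\sum_n\alpha_i(n)=\infty,\qquad\sum_k(a^i_k)^2=\sum_n\alpha_i(n)^2<\infty.$$
Put $\sigma_k^2=\sum_i\mathbb E_k(a^i_k)^2$. Then $\sum_k\sigma_k^2$ has finite expectation, so it is almost surely finite. In particular, $\bar a^i_k\le\sigma_k\to0$. Applying (F2) to $a^i_k$ shows that $\sum_k(a^i_k-\bar a^i_k)$ converges, and hence $\sum_k\bar a^i_k=\infty$.

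Assumption 6 gives $\mathbb E_k(\lambda^i_{k+1}-\lambda^i_k)=\bar a^i_kg^i_k$ and
$$\sum_k\mathbb E_k|\lambda_{k+1}-\lambda_k|^2\le\sum_k\sigma_k^2\,(|g_k|^2+K)<\infty\quad\text{almost surely}. \tag{12}$$
Applying (F2) to $\lambda_{k+1}-\lambda_k$ shows that $\sum_k\xi_k$ converges. ∎

### C. Proof of Lemma 2

Put $s_k=u_k+\sum_{l\ge k}\eta_l$, so that $s_{k+1}-u_k\to0$. Fix $\theta'<\theta$. There is $k_0$ such that, for $k\ge k_0$,
$$s_{k+1}<\theta'\ \Longrightarrow\ u_k<\theta\ \Longrightarrow\ s_k\le s_{k+1}-d_k.$$
If $s_n<\theta'$ for some $n>k_0$, backward induction gives $s_{k_0}<\theta'-\sum_{k=k_0}^{n-1}d_k$. This is impossible for large $n$. Hence $\liminf_ku_k=\liminf_ks_k\ge\theta'$, and $\theta'<\theta$ was arbitrary. ∎
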